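\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ray}{Ray}
\DeclareMathOperator{\grad}{grad}

\title{Nesterov's Method with Exact Line Search:\\ Acceleration, Stepsize Limits and Low-Rank Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast gradient methods for low-rank matrix estimation combine Nesterov's momentum with exact line search, but their rates have been computed with the stepsize frozen.
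This paper analyzes the actual iteration, which is nonlinear even for a quadratic objective.
With the lazy momentum $t/(t+d)$ and $d$ of order $\log(1/\eps)$, we prove that it reduces the gradient of any quadratic with condition number $\kappa$ by a factor $\eps$ in $\mathcal O(\sqrt\kappa\log(1/\eps))$ iterations, provided that the initial gradient has relative component at least $\eps$ in the top eigenspace.
This order is optimal, and the method uses no spectral information.
The reason is that momentum damps the zigzag of steepest descent and drives the stepsize to the stability boundary.
If the momentum is raised slowly to a constant no larger than the optimal one, the stepsizes converge to the best constant stepsize for that momentum.
In particular, the method attains the exact rate $1-2/\sqrt{3\kappa+1}$.
Both results hold locally for Nesterov's Accelerated Riemannian Gradient method on the low-rank matrix manifold.
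A planar example shows that they do not extend globally to smooth strongly convex functions.
\end{abstract}

\section{Introduction}

Matrix completion and matrix sensing ask for a matrix $X_\star\in\mathbb R^{n_1\times n_2}$ of rank $r$, given linear measurements $\mathcal A(X_\star)$. A standard formulation is
\begin{equation}\label{eq:model}
\min_X\ f(X):=\tfrac12\|\mathcal A(X)-\mathcal A(X_\star)\|^2\quad\text{s.t.}\quad\operatorname{rank}(X)=r.
\end{equation}
Riemannian gradient methods~\cite{V13,WCCL16} solve (\ref{eq:model}) without a tuned stepsize, because the minimizer of $f$ along a tangent direction has a closed form.
Li, Peng, Pan and Zhao~\cite{LPPZ} added Nesterov's momentum~\cite{N83} to this exact line search and obtained the Nesterov's Accelerated Riemannian Gradient (NARG) algorithm.
They showed that near $X_\star$ it agrees to first order with Nesterov's Accelerated Gradient (NAG) method on a quadratic.
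They computed its rate for a frozen stepsize and found that the optimal frozen stepsize predicts their experiments well.

The passage from a frozen stepsize to exact line search rests, in~\cite{LPPZ}, on the principle that exact line search is at least as good as the optimal constant stepsize.
Without momentum this follows from Kantorovich's inequality.
With momentum there is no such one-step comparison, since every step enters the velocity and affects all later iterations.
Nor is it clear that the stepsizes settle down. For steepest descent they generally do not: Akaike~\cite{A59} and Forsythe~\cite{F68} showed that they approach a two-cycle that depends on the initial point.

Existing theory does not cover this iteration.
Sharp analyses of NAG assume constant parameters~\cite{LRP16,KF18,PS26}.
Backtracking analyses either forbid the stepsize to grow~\cite{N83,BT09} or correct the momentum whenever it changes~\cite{SGB14}.
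Accelerated methods that allow exact line search~\cite{GK13,DFR18,NGGD21} maintain a separate estimate sequence or lower model.
To our knowledge, no accelerated rate has been proved for prescribed momentum combined with exact line search along the gradient, even on quadratics.

This paper proves such rates and identifies the stepsize that the line search selects. It makes three contributions.
1) With the lazy momentum of~\cite{LLS22,LPPZ}, NAG with exact line search has the optimal complexity on quadratics, with an absolute constant (Theorem~\ref{th:lazy}).
2) Momentum removes Akaike's two-cycle: under a capped lazy schedule, the stepsizes converge to the optimal constant stepsize (Theorem~\ref{th:limit}).
3) Both results transfer locally to NARG (Theorem~\ref{th:narg}), which justifies the optimal rate predicted in~\cite{LPPZ}. Smoothness and strong convexity alone do not even imply convergence (Proposition~\ref{prop:cycle}).

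Table~\ref{tab} compares these results with earlier ones. The theorems need the momentum to increase slowly from zero and a mild condition on the initial point.

\begin{table}[h]
\centering\small
\caption{Guarantees on a quadratic with condition number $\kappa=\lmax/\lmin$.}\label{tab}
\begin{tabular}{lllll}
\toprule
Momentum & Stepsize & Input & Limit of stepsizes & Guarantee\\
\midrule
none~\cite{A59} & exact & none & two-cycle & $\mathcal O(\kappa\log(1/\eps))$ steps\\
lazy~\cite{ADR24} & $1/\lmax$ & $\lmax,\eps$ & & $\mathcal O(\sqrt\kappa\log(1/\eps))$ steps\\
optimal~\cite{LRP16} & $4/(3\lmax+\lmin)$ & $\lmax,\lmin$ & & rate $1-2/\sqrt{3\kappa+1}$\\
lazy (Thm.~\ref{th:lazy}) & exact & $\eps$ & see (\ref{eq:lock}) & $\mathcal O(\sqrt\kappa\log(1/\eps))$ steps\\
capped (Thm.~\ref{th:limit}) & exact & $\kappa$, large $d$ & $4/(3\lmax+\lmin)$ & rate $1-2/\sqrt{3\kappa+1}$\\
\bottomrule
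\end{tabular}
\end{table}

\subsection{Notation and Organization}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm.
The matrix $Q$ is symmetric positive definite, with extreme eigenvalues $\lmin$ and $\lmax$ and condition number $\kappa$.
The orthogonal projections onto the two extreme eigenspaces are $\Pi_{\min}$ and $\Pi_{\max}$, and $\Ray(v)=\ip{v}{Qv}/\|v\|^2$.
The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. We write $x\asymp y$ when $cy\le x\le Cy$.

Sect.~\ref{sec:lazy} gives the complexity bound and Sect.~\ref{sec:limit} the limit of the stepsizes.
Sect.~\ref{sec:riem} treats the low-rank matrix manifold, and Sect.~\ref{sec:example} presents the nonquadratic example.
Sect.~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Convergence of NAG Algorithm}\label{sec:lazy}

In this section and the next, $f(x)=\frac12\ip{x-x_\star}{Q(x-x_\star)}$ on $\mathbb R^n$. This is the local model of (\ref{eq:model}).

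\begin{algorithm}[H]
\caption{NAG with exact line search}\label{alg:nag}
\begin{algorithmic}
\REQUIRE initial point $x_{-1}=x_0$, momentum parameters $\eta_t\in[0,1]$.
\FOR{$t=0,1,\dots$}
\STATE $y_t=x_t+\eta_t(x_t-x_{t-1})$,
\STATE $\mu_t=\operatorname{argmin}_\mu f(y_t-\mu\nabla f(y_t))$,
\STATE $x_{t+1}=y_t-\mu_t\nabla f(y_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $\nabla f(y_t)=0$ we set $x_{t+1}=y_t$. With $g_t=\nabla f(x_t)$ and $q_t=\nabla f(y_t)$, the iteration reads
\begin{equation}\label{eq:iter}
q_t=(1+\eta_t)g_t-\eta_tg_{t-1},\qquad g_{t+1}=(I-\mu_tQ)q_t,\qquad \mu_t=1/\Ray(q_t),
\end{equation}
and the choice of $\mu_t$ is equivalent to $\ip{g_{t+1}}{q_t}=0$.

\subsection{NAG Algorithm with constant stepsize}

If $(\mu_t,\eta_t)$ is frozen at $(\mu,\eta)$, the component with eigenvalue $\lambda$ obeys a linear recursion with characteristic equation
\begin{equation}\label{eq:char}
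z^2-(1+\eta)az+\eta a=0,\qquad a=1-\mu\lambda .
\end{equation}
Let $\rho(\mu,\eta)$ be the largest modulus of a root over all eigenvalues of $Q$. Put
\[
\mu_\flat=\frac4{3\lmax+\lmin},\qquad
\eta_\flat=\frac{\sqrt{3\kappa+1}-2}{\sqrt{3\kappa+1}+2},\qquad
\rho_{\mathsf{opt}}=1-\frac2{\sqrt{3\kappa+1}}.
\]
This is the optimal constant tuning~\cite{LRP16,KF18,LPPZ}. We need the following form of that calculation.

\begin{lemma}[Optimal constant stepsize]\label{lem:const}
Let $\kappa>1$ and $0\le\eta\le\eta_\flat$. Then $\rho(\cdot,\eta)$ has a unique minimizer $\mu_*(\eta)$, which is continuous in $\eta$, and the minimum $\rho_*(\eta)$ satisfies $2\eta/(1+\eta)\le\rho_*<1$.
At $\mu=\mu_*$, equation (\ref{eq:char}) has the root $\rho_*$ for $\lambda=\lmin$, the root $-\rho_*$ for $\lambda=\lmax$, and only roots of smaller modulus for $\lambda$ in between.
Moreover, $\mu_*(\eta_\flat)=\mu_\flat$ and $\rho_*(\eta_\flat)=\rho_{\mathsf{opt}}$.
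\end{lemma}
See Appendix~\ref{app:aux} for proof.

Frozen spectral radii do not control Algorithm~\ref{alg:nag}, whose stepsizes can lie anywhere in $[1/\lmax,1/\lmin]$.
For example, take $\eta=0.9$ and let $a$ repeat the values $0.9,0.9,0$.
Each frozen recursion has spectral radius at most $0.9$, yet the component is multiplied by $-0.81\,\eta(1+\eta)\approx-1.39$ in every period.
A convergence proof has to show that the line search does not produce such a resonance.

\subsection{NAG Algorithm with exact line search}

We use the lazy momentum
\begin{equation}\label{eq:lazy}
\eta_t=\frac t{t+d}.
\end{equation}
The schedule $(t-1)/(t+d)$ of~\cite{LPPZ} consists of one steepest descent step followed by (\ref{eq:lazy}) with $d+1$ in place of $d$.

\begin{theorem}[Acceleration with exact line search]\label{th:lazy}
There is an absolute constant $C$ with the following property. Let $0<\eps\le1/e$, $\ell=\log(1/\eps)$ and $d\ge C\ell$, and suppose that
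\begin{equation}\label{eq:top}
\|\Pi_{\max}g_0\|\ge\eps\|g_0\|>0 .
\end{equation}
Run Algorithm~\ref{alg:nag} with (\ref{eq:lazy}), and let $\tau$ be the first $t$ with $\|g_t\|\le\eps\|g_0\|$. Then
\begin{equation}\label{eq:tau}
\tau\le d+C\sqrt{\kappa d\ell},
\end{equation}
and
\begin{equation}\label{eq:lock}
\Bigl|\lmax\mu_t-\frac{2+2\eta_t}{1+2\eta_t}\Bigr|\le\frac{C\ell}t\qquad\text{for } d\le t<\tau .
\end{equation}
In particular, $d=C\ell$ gives $\tau=\mathcal O(\sqrt\kappa\log(1/\eps))$.
\end{theorem}
See Appendix~\ref{app:lazy} for proof.
This order matches the lower bound for first-order methods on quadratics in high dimension~\cite{Nem92}.
The stepsize in (\ref{eq:lock}) is the one at which (\ref{eq:char}) has the root $-1$ for $\lambda=\lmax$.
Thus the line search follows the stability boundary, which decreases to $4/(3\lmax)$, without knowing $\lmax$.

\begin{remark}[The initial point]
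The ratio $\|\Pi_{\max}g_0\|/\|g_0\|$ is at least the corresponding ratio for $x_0-x_\star$.
So (\ref{eq:top}) holds with probability at least $1-\eps\sqrt n$ if $x_0-x_\star$ has a uniformly random direction.
For a fixed $x_0$ outside a proper affine subspace, it holds for all small $\eps$. No spectral gap is needed.
\end{remark}

\begin{remark}[Mechanism]
Consider two eigenvalues, $\lmax=1$ and $\lmin\to0$. Let the slow component of the gradient be $1$ and the fast one be $(-1)^tP_t$. Orthogonality gives
\[
P_{t+1}\bigl((1+\eta)P_t+\eta P_{t-1}\bigr)=1,\qquad \mu_t=1+P_{t+1}^2 .
\]
For $\eta=0$ every orbit has period two, which is the zigzag.
For $\eta>0$ the fixed point $P^2=1/(1+2\eta)$ attracts, and it gives the stepsize in (\ref{eq:lock}).
The proof first uses a potential to show that, while the momentum is small, the gradient concentrates in a balanced way at the two ends of the spectrum.
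It then shows that the stepsize fluctuates by less than the damping $1-\eta_t$ from that time on. This excludes resonance.
\end{remark}

\begin{remark}[Related Work]
For the fixed stepsize $1/\lmax$, the choice $d\asymp\log(1/\eps)$ is due to Aujol, Dossal and Rondepierre~\cite{ADR24}.
The boundary in (\ref{eq:lock}) is the ``edge of stability'' of~\cite{CKLKT21}, where the stepsize is fixed and the curvature adapts to it.
Its interaction with line searches is studied, by experiments and simplified models, in~\cite{R24}.
Conjugate gradients are of course at least as fast on a quadratic. The point of Theorem~\ref{th:lazy} is that acceleration occurs with a momentum that does not depend on the data.
\end{remark}

\section{Asymptotic stepsize of NAG Algorithm}\label{sec:limit}

We now stop increasing the momentum at a level $\bar\eta$:
\begin{equation}\label{eq:cap}
\eta_t=\min\Bigl\{\bar\eta,\frac t{t+d}\Bigr\}.
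\end{equation}

\begin{theorem}[Exact line search finds the optimal stepsize]\label{th:limit}
Let $\kappa>1$, $0<\bar\eta\le\eta_\flat$ and $0<w<1$. There is $d_0=d_0(Q,\bar\eta,w)$ such that the following holds for $d\ge d_0$. If
\begin{equation}\label{eq:both}
\min\{\|\Pi_{\min}g_0\|,\|\Pi_{\max}g_0\|\}\ge w\|g_0\|>0,
\end{equation}
then Algorithm~\ref{alg:nag} with (\ref{eq:cap}) satisfies
\[
\mu_t\to\mu_*(\bar\eta)\ \text{ geometrically},\qquad
\lim_{t\to\infty}\frac{\|x_t-x_\star\|}{\rho_*(\bar\eta)^t}\in(0,\infty).
\]
In particular, for $\bar\eta=\eta_\flat$ the stepsizes converge to $\mu_\flat$ and the rate is exactly $\rho_{\mathsf{opt}}$.
\end{theorem}
See Appendix~\ref{app:limit} for proof.

\begin{remark}[Relation to Akaike's theorem]
For $\bar\eta=0$, the limiting two-cycle and the rate depend on $x_0$, and the optimal constant stepsize describes only the worst case.
Theorem~\ref{th:limit} shows that an arbitrarily small positive cap changes this.
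The limit is then a single stepsize, and both it and the rate are independent of $x_0$.
\end{remark}

\section{Extension to Riemannian Optimization}\label{sec:riem}

\subsection{Preliminaries on the low-rank matrix manifold}

Let $\mathbb M_r$ be the manifold of matrices of rank $r$, and let $X=U\Sigma V^\top\in\mathbb M_r$ be a compact singular value decomposition.
The projection onto the tangent space $\mathbb T_X$ and the orthographic retraction~\cite{AM12,AO15} are
\[
\mathcal P_X(Z)=Z-(I-UU^\top)Z(I-VV^\top),\qquad
\mathcal R_X(N)=(X+N)V\,[U^\top(X+N)V]^{-1}U^\top(X+N).
\]
The inverse retraction is $Y\mapsto\mathcal P_X(Y-X)$, and the Riemannian gradient is $\grad f(X)=\mathcal P_X\nabla f(X)$.

We assume that $\mathcal A$ is injective on $\mathbb T_{X_\star}$. Then
\[
Q=\mathcal P_{X_\star}\mathcal A^*\mathcal A\big|_{\mathbb T_{X_\star}}
\]
is positive definite, and its extreme eigenvalues are the $\lmin$ and $\lmax$ of~\cite{LPPZ}.

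\subsection{NARG Algorithm with exact line search}

\begin{algorithm}[H]
\caption{NARG~\cite{LPPZ}}\label{alg:narg}
\begin{algorithmic}
\REQUIRE initial point $X_{-1}=X_0\in\mathbb M_r$, momentum parameters $\eta_t\in[0,1]$.
\FOR{$t=0,1,\dots$}
\STATE $Y_t=\mathcal R_{X_t}\bigl(\eta_t\mathcal P_{X_t}(X_t-X_{t-1})\bigr)$,
\STATE $\mu_t=\|\grad f(Y_t)\|^2/\|\mathcal A(\grad f(Y_t))\|^2$,
\STATE $X_{t+1}=\mathcal R_{Y_t}(-\mu_t\grad f(Y_t))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As before, $X_{t+1}=Y_t$ if the gradient vanishes. Put $g_0=Q\mathcal P_{X_\star}(X_0-X_\star)$.

\begin{theorem}[Local convergence of NARG]\label{th:narg}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\eps,\ell,d$ be as in Theorem~\ref{th:lazy}. There is $\delta>0$ such that, if $\|X_0-X_\star\|\le\delta$ and (\ref{eq:top}) holds, then Algorithm~\ref{alg:narg} with (\ref{eq:lazy}) satisfies
$\|\grad f(X_t)\|\le2\eps\|\grad f(X_0)\|$ for some $t\le d+C\sqrt{\kappa d\ell}$.
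\item[(b)] Suppose that $\lmin<\lmax$ are simple eigenvalues, and let $\bar\eta,w,d$ be as in Theorem~\ref{th:limit}. There is $\delta>0$ such that, if $\|X_0-X_\star\|\le\delta$ and (\ref{eq:both}) holds, then Algorithm~\ref{alg:narg} with (\ref{eq:cap}) satisfies $\mu_t\to\mu_*(\bar\eta)$, and $\|X_t-X_\star\|/\rho_*(\bar\eta)^t$ has a finite positive limit.
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:narg} for proof.
With $\bar\eta=\eta_\flat$, part (b) gives the rate $\rho_{\mathsf{opt}}$ of~\cite[Theorem 2]{LPPZ} for the stepsizes that NARG actually computes.
The radius $\delta$ depends on $\mathcal A$, $X_\star$ and the parameters, and we do not estimate it.

\section{A Nonquadratic Example}\label{sec:example}

The results above cannot be derived from smoothness and strong convexity alone.

\begin{proposition}[Failure of global convergence]\label{prop:cycle}
For every $\epsilon\in(0,1]$ there is an $m$-strongly convex function on $\mathbb R^2$ with $L$-Lipschitz gradient and $L/m\le C/\epsilon^2$ that has the following property.
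From a nonempty open set of initial points, Algorithm~\ref{alg:nag} fails to converge for every sequence with $\eta_t\in[\epsilon,1]$ for $t\ge1$.
\end{proposition}
See Appendix~\ref{app:cycle} for proof.
The iterates keep visiting the three corners of a triangle.
The choice $\epsilon=1/(d+1)$ covers the lazy momentum (\ref{eq:lazy}).
Cycles are a known obstruction for the heavy-ball method with a fixed stepsize~\cite{LRP16,GTD25}. Here they are caused by the line search.

\section{Conclusion}\label{sec:conclusion}

We have shown that slowly increasing momentum makes exact line search select the right stepsize for Nesterov's method.
This gives the optimal complexity on quadratics without spectral information, and the optimal constant-parameter rate for NARG near the solution.
We have not determined whether Algorithm~\ref{alg:nag} converges on every quadratic from every initial point when the momentum is large from the start.
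The same question for (\ref{eq:lazy}) after the time $\tau$, and the adaptive restart variant of~\cite{LPPZ}, are also outside our analysis.
Explicit bounds for $d_0$ and $\delta$ would be useful as well.

\appendix

\section{Auxiliary lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:const}}

Write $m=\lmin$ and $L=\lmax$, and let $R(a)$ be the largest modulus of a root of (\ref{eq:char}).
By the quadratic formula, $R$ is continuous in $(a,\eta)$ and strictly increasing in $|a|$ on each half-line, with $R(0)=0$ and $R(1)=1$.
Hence the minimizer is the unique $\mu_*\in(1/L,1/m)$ with $R(a_*)=R(-b_*)$, where $a_*=1-\mu_*m$ and $b_*=\mu_*L-1$.
It is continuous in $\eta$, the common value $\rho_*$ is less than $1$, and intermediate eigenvalues give smaller values.

For $a<0$ the dominant root is negative. For $a>0$ it is real and positive when $a\ge a_c:=4\eta/(1+\eta)^2$.
One checks that $R(a_c)=R(-a_c/3)=2\eta/(1+\eta)$. The condition $\eta\le\eta_\flat$ is equivalent to
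\[
La_c+ma_c/3\le L-m=La_*+mb_* .
\]
By the monotonicity of $R$, this forces $\rho_*\ge2\eta/(1+\eta)$ and $a_*\ge a_c$.
Equality holds at $\eta=\eta_\flat$, which gives $\mu_\flat$ and $\rho_{\mathsf{opt}}$. \qed

\subsection{One step of exact line search}

The first identity below is the one behind the Bhatia--Davis variance inequality~\cite{BD00}.

\begin{lemma}\label{lem:step}
Let the spectrum of $Q$ lie in $[m,L]$. Let $q\ne0$, $\mu=1/\Ray(q)$, $a=1-\mu m$ and $b=\mu L-1$, and suppose that $g=(I-\mu Q)q\neq0$. Then $a,b>0$, and there is $\beta\in[0,1)$ with
\[
\|g\|^2=(1-\beta)ab\|q\|^2,\qquad \mu^2\ip q{(Q-mI)(LI-Q)q}=\beta ab\|q\|^2,
\]
\[
|\Ray(g)+\Ray(q)-L-m|\le\beta(L-m).
\]
\end{lemma}

\begin{proof}
With $M=I-\mu Q$ we have $(aI-M)(M+bI)=\mu^2(Q-mI)(LI-Q)$ and $\ip q{Mq}=0$.
Since $a,b\ge0$, this proves the first two identities and $ab>0$.
Next, $\ip g{(Q-mI)q}=-\|g\|^2/\mu$. The Cauchy--Schwarz inequality for $Q-mI$ then gives
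\[
\Ray(g)-m\ge\frac{\|g\|^2}{\mu a\|q\|^2}=(1-\beta)(L-\Ray(q)).
\]
In the same way, $L-\Ray(g)\ge(1-\beta)(\Ray(q)-m)$. These two bounds give the last claim.
\end{proof}

\subsection{Slowly varying sequences}

For a sequence of vectors $w_t$, write $\varrho_t(w)=\|w_t-w_{t-1}\|/\|w_t\|$.

\begin{lemma}\label{lem:slow}
Let $0<\gamma\le1$ and $\|w_{t+1}-w_t\|\le(1-\gamma)\|w_t-w_{t-1}\|+\gamma\epsilon\|w_t\|$.
If $\varrho_t(w)$ and $\epsilon$ are at most $\gamma/2$, then $w_{t+1}\ne0$ and
$\varrho_{t+1}(w)\le(1-\gamma/2)\varrho_t(w)+2\gamma\epsilon$.
\end{lemma}

\begin{proof}
Let $x=(1-\gamma)\varrho_t(w)+\gamma\epsilon\le\gamma/2$. Then $\varrho_{t+1}(w)\le x/(1-x)\le x/(1-\gamma/2)$, and $1-\gamma\le(1-\gamma/2)^2$.
\end{proof}

\subsection{A scalar recursion with lazy momentum}

For the schedule (\ref{eq:lazy}) and a starting time $t_1$, put
\[
\gamma_t=1-\eta_t=\frac d{t+d},\qquad \bar\mu_t=\frac{2+2\eta_t}{1+2\eta_t},\qquad
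\Gamma_t(\lambda)=\sum_{j=t_1}^{t-1}\min\{\gamma_j,\lambda/\gamma_j\}.
\]
The next proof combines the two standard energies for Nesterov's method (see, for example,~\cite{CD15}).

\begin{lemma}\label{lem:scalar}
Let $d\ge100$, $1\le t_1\le d$ and $0<\lambda\le3/5$. Suppose that $|\mu_j-\bar\mu_j|\le\gamma_j/100$ for $t_1\le j<t$.
If real numbers satisfy $y_j=x_j+\eta_j(x_j-x_{j-1})$ and $x_{j+1}=(1-\mu_j\lambda)y_j$, then
\[
y_t^2\le Ce^{-c\Gamma_t(\lambda)}(x_{t_1}^2+x_{t_1-1}^2).
\]
\end{lemma}

\begin{proof}
Let $u_j=\mu_j\lambda$. As long as $\bar\mu_j\lambda>0.9$, we have $|1-u_j|\le0.21$ and hence $|x_{j+1}|\le0.63\max\{|x_j|,|x_{j-1}|\}$.
This gives geometric decay, which suffices because each term of $\Gamma_t$ is at most $1$.
Since $\bar\mu_j$ decreases and $\bar\mu_j\le3/2$ for $j\ge d$, this stage ends at a time $t_0\in[t_1,d+1]$. From then on $u_j\le1$, and for every real $p$,
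\begin{equation}\label{eq:basic}
(x_{j+1}-p)^2+u_jx_{j+1}^2=(1-u_j)(y_j-p)^2+u_jp^2-(1-u_j)u_j^2y_j^2\le(y_j-p)^2+u_jp^2 .
\end{equation}

Let $K_j=(j+d)/(d-1)$, so that $K_j\eta_j=K_{j-1}-1$. Put $v_j=x_j-x_{j-1}$ and
\[
z_j=x_j+(K_{j-1}-1)v_j,\qquad E_j=z_j^2+K_{j-1}^2(v_j^2+2u_{j-1}x_j^2),
\]
where $u_{t_0-1}$ is to be read as $\bar\mu_{t_0-1}\lambda$.
Add (\ref{eq:basic}) for $p=x_j$ and for $p=(1-1/K_j)x_j$, and multiply by $K_j^2$. This gives
\[
E_{j+1}\le z_j^2+(K_{j-1}-1)^2v_j^2+\bigl(K_j^2+(K_j-1)^2\bigr)u_jx_j^2 .
\]
We have $1/K_j\ge0.99\gamma_j$, $K_j/K_{j-1}\le1+\gamma_j/99$ and $u_j/u_{j-1}\le1+\gamma_j/50$. Therefore
\[
E_{j+1}\le E_j-\tfrac13\gamma_j(E_j-z_j^2).
\]
Since $z_j^2\le2x_j^2+2K_{j-1}^2v_j^2$ and $K_{j-1}^2u_{j-1}\ge\lambda/\gamma_j^2$, we get $E_j-z_j^2\ge c\min\{1,\lambda/\gamma_j^2\}E_j$.
Finally, $y_t^2\le CE_t$, and $E_{t_0}\le C(x_{t_0}^2+x_{t_0-1}^2)$ because $K_{t_0-1}\le3$.
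\end{proof}

\section{Proof of Theorem~\ref{th:lazy}}\label{app:lazy}

Scale so that $\lmax=\|g_0\|=1$. If $\tau\le d$ there is nothing to prove, so assume $\tau>d$. Put
\[
h=(\ell/d)^{2/5},\qquad T=\lceil hd\rceil\asymp\ell h^{-3/2}.
\]
The hypothesis $d\ge C\ell$ allows us to take $h$ below any absolute constant. None of the constants below depends on $h$.

Apply Lemma~\ref{lem:step} to $q_t$ with $[m,L]=[0,1]$. For $t+1<\tau$ it gives $b_t=\mu_t-1>0$ and a number $\beta_t$. Define $P_{-1}=0$, $P_0=1$ and
\[
H_t=(1+\eta_t)P_t+\eta_tP_{t-1},\qquad P_{t+1}=b_tH_t,\qquad \theta_t=\frac{\eta_tP_{t-1}}{H_t},\qquad \omega_t=\frac2{\mu_t}-1 .
\]
Then $0\le\theta_t<1$ and $|\omega_t|\le1$. By (\ref{eq:iter}), $\Pi_{\max}g_t=(-1)^tP_t\Pi_{\max}g_0$. Hence, for $t<\tau$,
\begin{equation}\label{eq:floor}
\|g_t\|\ge\eps\qquad\text{and}\qquad\|g_t\|\ge\eps P_t .
\end{equation}

\paragraph{Step 1: A potential for small momentum.}
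In this step $t\le2T+2$, so $\eta_t\le3h$. Put
\[
U_t=\|g_t\|^2/P_t,\qquad Z_t=\max_{0\le j\le t}9^{j-t}U_j .
\]
Then $Z_0=1$, and $Z_t\ge U_t\ge\eps^2$ by (\ref{eq:floor}). Lemma~\ref{lem:step} gives $U_{t+1}=(1-\beta_t)\|q_t\|^2/H_t$.

For $t\ge1$, the relation $\ip{g_t}{q_{t-1}}=0$ yields
\[
\ip{g_t}{g_{t-1}}^2\le\|g_t\|^2\min\{\|g_{t-1}\|^2,\eta_{t-1}^2\|g_{t-2}\|^2\}\le CZ_t^2P_tP_{t-1}\theta_{t-1},
\]
because $\min\{P_{t-1},\eta_{t-1}P_{t-2}\}\le3\theta_{t-1}P_{t-1}$. Expanding $\|q_t\|^2$, and setting $\theta_{-1}=0$, we obtain
\[
\frac{\|q_t\|^2}{H_t}\le\Bigl((1+\eta_t)(1-\theta_t)+9\eta_t\theta_t+C\sqrt{\eta_t\theta_t\theta_{t-1}}\Bigr)Z_t\le k_tZ_t,
\]
where $k_t:=1+\eta_t-\theta_t+C\sqrt h\,(\theta_t+\theta_{t-1})$.
Define $\delta_t\in[\beta_t,1)$ by $U_{t+1}=(1-\delta_t)k_tZ_t$. Then
\begin{equation}\label{eq:Uratio}
U_{t+1}\ge(1-\delta_t)(1-\theta_t)U_t .
\end{equation}
Moreover, $Z_{t+1}/Z_t=\max\{(1-\delta_t)k_t,1/9\}\le\exp(k_t-1-\delta_t)$, since the exponent is at least $-2$. So for $N\le2T+2$,
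\begin{equation}\label{eq:pot1}
\log Z_N+\sum_{t<N}\delta_t+(1-C\sqrt h)\sum_{t<N}\theta_t\le\sum_{t<N}\eta_t .
\end{equation}

We now show that the sum of the $\theta_t$ cancels the right-hand side. Since $1/b_t\ge4/\mu_t^2=(1+\omega_t)^2$,
\begin{equation}\label{eq:theta}
\theta_{t+1}=\frac{\eta_{t+1}(1-\theta_t)(1-\theta_{t+1})}{(1+\eta_t)(1+\eta_{t+1})\,b_t}
\ge\eta_{t+1}(1+\omega_t)^2-Ch(h+\theta_t+\theta_{t+1}).
\end{equation}
Lemma~\ref{lem:step} gives $\Ray(g_{t+1})+\Ray(q_t)\ge1-\delta_t$. Also,
\[
|\Ray(q_{t+1})-\Ray(g_{t+1})|^2\le C\eta_{t+1}^2\frac{\|g_t\|^2}{\|g_{t+1}\|^2}\le Ch\,\frac{\theta_{t+1}}{1-\theta_{t+1}}\,\frac{U_t}{U_{t+1}} .
\]
By (\ref{eq:Uratio}), this is at most $Ch$ when $\delta_t+\theta_t+\theta_{t+1}\le1/2$. Hence
\begin{equation}\label{eq:pair}
\omega_t+\omega_{t+1}\ge-C(\sqrt h+\delta_t+\theta_t+\theta_{t+1}),
\end{equation}
the bound being trivial in the remaining case. As $\eta_t$ is increasing,
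\[
2\sum_{t=1}^{N-1}\eta_t\omega_{t-1}=\sum_{t=1}^{N-2}\eta_t(\omega_{t-1}+\omega_t)+\mathcal O(h).
\]
Sum (\ref{eq:theta}), and use this identity, (\ref{eq:pair}) and $h^{3/2}T\le C\ell$. The result is
\[
(1+Ch)\sum_{t<N}\theta_t\ge\sum_{t=1}^{N-1}\eta_t(1+\omega_{t-1}^2)-Ch\sum_{t<N}\delta_t-C\ell .
\]
Insert this in (\ref{eq:pot1}). Since $\sqrt h\sum_{t<N}\eta_t\le C\ell$, we get
\begin{equation}\label{eq:pot2}
\log Z_N+\frac12\sum_{t<N}\delta_t+\sum_{t=1}^{N-1}\eta_t\omega_{t-1}^2\le C\ell\qquad(N\le2T+2).
\end{equation}

\paragraph{Step 2: A balanced time.}
We have $\log Z_N\ge-2\ell$, and $\eta_t\ge h/2$ for $t\ge T$.
By (\ref{eq:pot1}) and (\ref{eq:pot2}), the averages of $\delta_t$, $\theta_t$ and $\omega_t^2$ over $[T,2T]$ are therefore $\mathcal O(h^{3/2})$, $\mathcal O(h)$ and $\mathcal O(h^{1/2})$.
So there is $t_1\in[T+2,2T]$ with
\begin{equation}\label{eq:good}
\delta_t\le Ch^{3/2},\qquad\theta_t\le Ch,\qquad|\omega_t|\le Ch^{1/4}\qquad(t=t_1-2,\ t_1-1,\ t_1).
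\end{equation}
Put $G=\|g_{t_1}\|$ and $G'=G/P_{t_1}$. Their product $U_{t_1}$ is at most $e^{C\ell}$ by (\ref{eq:pot2}), and each is at least $\eps$ by (\ref{eq:floor}). Thus
\begin{equation}\label{eq:G}
G,\ G'\le e^{C\ell}.
\end{equation}

Let $s_t=\log(P_{t-1}/P_t)$. Since $e^{s_{t+1}}=(1-\theta_t)/((1+\eta_t)b_t)$, the three times in (\ref{eq:good}) have $|s_{t+1}|\le Ch^{1/4}$. By (\ref{eq:Uratio}) they also have $\|g_t\|\le2\|g_{t+1}\|$.
Consequently $\|q_t-g_t\|\le ChG$ for $t=t_1-1,t_1$, and Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:ends}
\ip{q_t}{Q(I-Q)q_t}+\ip{g_t}{Q(I-Q)g_t}\le Ch^{3/2}G^2\qquad(t=t_1-1,\ t_1).
\end{equation}

Let the superscripts $-$ and $+$ denote the spectral projections onto $[0,3/5]$ and $(3/5,1]$. Define
\[
\chi_t=\frac{(-1)^tg_t^+}{P_t},\qquad \bar\chi_t=\frac{(-1)^tq_t^+}{H_t}=(1-\theta_t)\chi_t+\theta_t\chi_{t-1},\qquad\nu_t=1+\frac1{b_t}.
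\]
Then $\chi_{t+1}=(I-\nu_t(I-Q))\bar\chi_t$, and
\begin{equation}\label{eq:diff}
\begin{aligned}
g_{t+1}^--g_t^-&=\eta_t(g_t^--g_{t-1}^-)-\mu_tQq_t^-,\\
\chi_{t+1}-\chi_t&=-\theta_t(\chi_t-\chi_{t-1})-\nu_t(I-Q)\bar\chi_t .
\end{aligned}
\end{equation}
From (\ref{eq:good}), (\ref{eq:ends}) and (\ref{eq:diff}) at $t=t_1-1$, we obtain
\begin{equation}\label{eq:base}
\|g_{t_1}^\pm\|^2=\bigl(\tfrac12+\mathcal O(h^{1/4})\bigr)G^2,\qquad
\varrho_{t_1}(g^-),\ \varrho_{t_1}(\chi)\le Ch^{3/4},\qquad |s_{t_1}|,\ |s_{t_1+1}|\le Ch^{1/4}.
\end{equation}

\paragraph{Step 3: The induction hypothesis.}
We prove by induction on $t\in[t_1,\tau)$ that
\begin{equation}\label{eq:IH}
|s_j|,\ \varrho_j(g^-),\ \varrho_j(\chi)\le10^{-3}\gamma_j,\qquad \tfrac14\le\|g_j^+\|/\|g_j^-\|\le4\qquad(t_1\le j\le t).
\end{equation}
The case $t=t_1$ follows from (\ref{eq:base}). Assume (\ref{eq:IH}) for some $t<\tau$. We have
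\begin{equation}\label{eq:bs}
b_j=\frac{e^{-s_{j+1}}}{1+\eta_j+\eta_je^{s_j}},\qquad \theta_j=\frac{\eta_je^{s_j}}{1+\eta_j+\eta_je^{s_j}}.
\end{equation}
Hence $\theta_j\le0.34$ for $t_1\le j\le t$, while $|\mu_j-\bar\mu_j|\le\gamma_j/100$ and $1.9\le\nu_j\le4.1$ for $t_1\le j<t$.

Write $v(\lambda)$ for the component of $v$ in the eigenspace of $\lambda$. For $t_1\le j\le t$,
\begin{equation}\label{eq:modes}
\begin{aligned}
\|q_j(\lambda)\|^2&\le Ce^{-c\Gamma_j(\lambda)}\bigl(\|g_{t_1}(\lambda)\|^2+\|g_{t_1-1}(\lambda)\|^2\bigr),&&\lambda\le3/5,\\
\|\bar\chi_j(\lambda)\|^2&\le Ce^{-c(1-\lambda)(j-t_1)}\bigl(\|\chi_{t_1}(\lambda)\|^2+\|\chi_{t_1-1}(\lambda)\|^2\bigr),&&\lambda>3/5 .
\end{aligned}
\end{equation}
The first bound is Lemma~\ref{lem:scalar}. The second holds because each $\bar\chi_i$ is a convex combination of $\chi_i$ and $\chi_{i-1}$, and $|1-\nu_i(1-\lambda)|\le1-0.9(1-\lambda)$.

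Errors will be measured by the decreasing sequence
\[
\zeta_j=\frac\ell j\Bigl(1+\frac{h^{-3/4}}{\sqrt{j-t_1+9}}\Bigr).
\]
Using $\ell/t_1\asymp h^{3/2}$ and $1/(j\gamma_j)=1/j+1/d$, one checks that
\begin{equation}\label{eq:zeta}
\zeta_{t_1}\asymp h^{3/4},\qquad\zeta_j\le Ch^{3/4}\gamma_j,\qquad\zeta_{j+1}\ge(1-\gamma_j/8)\zeta_j,\qquad \zeta_j\le C\ell/j\ \text{ for } j\ge2t_1 .
\end{equation}

\paragraph{Step 4: Concentration at the two ends.}
We claim that, for $t_1\le j\le t$,
\begin{equation}\label{eq:width}
\|Qq_j^-\|\le C\gamma_j\zeta_j\|g_j^-\|,\qquad\|(I-Q)\bar\chi_j\|\le C\zeta_j\|\chi_j\| .
\end{equation}
By (\ref{eq:IH}), $\|q_j^-\|\asymp\|g_j^-\|$ and $\|\bar\chi_j\|\asymp\|\chi_j\|$. Below, $A_0$ and $A$ are large absolute constants.

\emph{Case 1: $j\le2t_1$.} Let $k=j-t_1$. Here $\gamma_j\ge0.9$ and $\Gamma_j(\lambda)\ge\lambda k/2$.
Let $w_i$ be the spectral projection of $g_i$ onto $[0,A_0h^{3/2}]$.
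By (\ref{eq:ends}), (\ref{eq:base}) and Markov's inequality, $\|w_{t_1}\|\ge G/2$ and $\varrho_{t_1}(w)\le Ch^{3/4}$. By (\ref{eq:diff}),
\[
\|w_{i+1}-w_i\|\le\tfrac12\|w_i-w_{i-1}\|+Ch^{3/2}\|w_i\|\qquad(t_1\le i<j).
\]
Lemma~\ref{lem:slow} gives $\varrho_i(w)\le C(3/4)^{i-t_1}h^{3/4}+Ch^{3/2}$, and we have $\|w_{i-1}\|\le(1+\varrho_i(w))\|w_i\|$.
The same argument applies to the projection of $\chi_i$ onto $[1-A_0h^{3/2},1]$. Therefore
\begin{equation}\label{eq:lower}
\|g_j^-\|\ge ce^{-Ch^{3/2}k}G,\qquad\|\chi_j\|\ge ce^{-Ch^{3/2}k}G' .
\end{equation}
Split the spectrum at $\Lambda=Ah^{3/2}$. By (\ref{eq:modes}) and (\ref{eq:ends}),
\[
\|Qq_j^-\|^2\le\Lambda^2\|q_j^-\|^2+Ch^{3/2}G^2\sup_{\Lambda\le\lambda\le1}\lambda e^{-c\lambda k}
\le\Lambda^2\|q_j^-\|^2+\frac{Ch^{3/2}}{k+9}e^{-c\Lambda k/2}G^2 .
\]
For large $A$, (\ref{eq:lower}) bounds this by $C\bigl(h^3+h^{3/2}/(k+9)\bigr)\|g_j^-\|^2\le C\zeta_j^2\|g_j^-\|^2$.
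The bound for $\bar\chi_j$ follows in the same way, with $1-\lambda$ and $G'$ in place of $\lambda$ and $G$.

\emph{Case 2: $j>2t_1$.} By (\ref{eq:floor}) and (\ref{eq:IH}), $\|g_j^-\|\ge c\eps$. Also $\|\chi_j\|\ge\|\Pi_{\max}g_0\|\ge\eps$. With (\ref{eq:G}), this gives
\begin{equation}\label{eq:lower2}
G\le e^{C\ell}\|g_j^-\|,\qquad G'\le e^{C\ell}\|\chi_j\| .
\end{equation}
The bound for $\bar\chi_j$ follows from (\ref{eq:modes}) and (\ref{eq:lower2}) by splitting at $1-\lambda=A\ell/j$, since $j-t_1\ge j/2$.

For $q_j^-$, split at $\Lambda=A\gamma_j\ell/j$, which is at most $\gamma_j^2$ when $h$ is small.
If $\lambda\le\gamma_j^2$, the terms of $\Gamma_j$ with index in $[j/2,j)$ give
\[
\Gamma_j(\lambda)\ge\frac{\lambda j}{5\gamma_j}=\frac{A\ell}5\cdot\frac\lambda\Lambda .
\]
If $\lambda>\gamma_j^2$, let $i\ge t_1$ be the first index with $\gamma_i^2\le\lambda$.
Then $\gamma_i^2\ge\lambda/4$ and $\Gamma_j(\lambda)\ge\gamma_i+\dots+\gamma_{j-1}\ge d\log(\gamma_i/\gamma_j)$.
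Since $d$ is large, it follows that $e^{-c\Gamma_j(\lambda)/2}\le16\gamma_j^4/\lambda^2$.
As $\Gamma_j$ is nondecreasing in $\lambda$, every $\lambda\ge\Lambda$ satisfies, with $\hat\lambda=\min\{\lambda,\gamma_j^2\}$,
\[
\lambda^2e^{-c\Gamma_j(\lambda)}\le16\hat\lambda^2e^{-c\Gamma_j(\hat\lambda)/2}\le16\Lambda^2\sup_{x\ge1}x^2e^{-cA\ell x/10}=16\Lambda^2e^{-cA\ell/10}.
\]
So $\|Qq_j^-\|^2\le\Lambda^2(\|q_j^-\|^2+Ce^{-cA\ell/10}G^2)$. For large $A$, (\ref{eq:lower2}) completes the proof of (\ref{eq:width}).

\paragraph{Step 5: Closing the induction.}
For $t_1\le j\le t$, (\ref{eq:IH}) gives $H_j\asymp P_j$ and $\|q_j^+\|\asymp\|q_j^-\|$. By (\ref{eq:width}),
\begin{equation}\label{eq:b}
b_j=\frac{\ip{q_j}{(I-Q)q_j}}{\ip{q_j}{Qq_j}}=\frac{\|q_j^-\|^2}{\|q_j^+\|^2}\bigl(1+\mathcal O(\zeta_j)\bigr).
\end{equation}
In particular $b_t\asymp1$. So $P_{t+1}>0$, and $\mu_t$ and $\nu_t$ are bounded, even if $t+1=\tau$.

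Apply Lemma~\ref{lem:slow} to the two recursions (\ref{eq:diff}), with $\gamma=\gamma_j$ and $\gamma=1/2$ respectively, and with $\epsilon=C\zeta_j$. Using (\ref{eq:base}) and (\ref{eq:zeta}), we get
\begin{equation}\label{eq:speed}
\varrho_j(g^-),\ \varrho_j(\chi)\le C\zeta_j\le Ch^{3/4}\gamma_j\qquad(t_1\le j\le t+1).
\end{equation}
Now (\ref{eq:b}) becomes
\begin{equation}\label{eq:PH}
P_{j+1}H_j=b_jH_j^2=\frac{\|g_j^-\|^2}{\|\chi_j\|^2}\bigl(1+\mathcal O(\zeta_j)\bigr).
\end{equation}
Thus $P_{j+1}H_j/(P_jH_{j-1})=1+\mathcal O(\zeta_j)$ for $t_1<j\le t$. With $\phi_j(s)=\log(1+\eta_j+\eta_je^s)$, this reads
\[
s_{j+1}=-s_j+\phi_j(s_j)-\phi_{j-1}(s_{j-1})+\mathcal O(\zeta_j).
\]
Since $\eta_j-\eta_{j-1}\le1/j\le\zeta_j$, we may replace $\phi_{j-1}$ by $\phi_j$. The mean value theorem gives
\begin{equation}\label{eq:srec}
s_{j+1}=-(1-\vartheta_j)s_j-\vartheta_js_{j-1}+\mathcal O(\zeta_j),\qquad\eta_j/4\le\vartheta_j\le0.34 .
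\end{equation}
Applying this twice,
\[
s_{j+2}=\bigl[(1-\vartheta_{j+1})(1-\vartheta_j)-\vartheta_{j+1}\bigr]s_j+(1-\vartheta_{j+1})\vartheta_js_{j-1}+\mathcal O(\zeta_j).
\]
The two coefficients are nonnegative and their sum is $1-2\vartheta_{j+1}$.
Hence $M_j=\max\{|s_j|,|s_{j-1}|\}$ satisfies $M_{j+1}\le M_j+C\zeta_j$ and $M_{j+3}\le(1-\eta_j/2)M_j+C\zeta_j$.
Because $\eta_j$ is increasing and at least $h/2$,
\[
M_j\le Ch^{1/4}e^{-ch(j-t_1)}+C\sum_{i=t_1}^je^{-c\eta_i(j-i)}\zeta_i\qquad(t_1<j\le t+1).
\]

If $j\le4t_1$, the sum is at most $C(h^{3/2}h^{-1}+h^{3/4}h^{-1/2})$, so $M_j\le Ch^{1/4}\gamma_j$.
If $j>4t_1$, the terms with $i\ge j/2$ contribute at most $C\ell/(j\eta_j)$.
The remaining terms contribute at most $Ch^{-1/4}e^{-chj}$, which is at most $C/j$ because $hj\ge h^{-1/2}$. Thus
\begin{equation}\label{eq:M}
M_j\le\frac{C\ell}{j\eta_j}=C\gamma_j\,\frac\ell d\Bigl(1+\frac dj\Bigr)^2\le Ch^{1/2}\gamma_j\qquad(4t_1<j\le t+1).
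\end{equation}
In both cases $M_{t+1}\le Ch^{1/4}\gamma_{t+1}$. Finally, by (\ref{eq:speed}), (\ref{eq:PH}) and (\ref{eq:bs}),
\[
\frac{\|g_{t+1}^+\|^2}{\|g_{t+1}^-\|^2}=\frac{P_{t+1}}{H_t}\bigl(1+\mathcal O(\zeta_t)\bigr)=\frac{1+\mathcal O(h^{1/4})}{1+2\eta_t}.
\]
For small $h$, these bounds and (\ref{eq:speed}) give (\ref{eq:IH}) at time $t+1$.

\paragraph{Step 6: Conclusion.}
Let $d\le t<\tau$. Then $\eta_t\ge1/2$ and $t>4t_1$, so (\ref{eq:M}) and (\ref{eq:bs}) give (\ref{eq:lock}).
Moreover $q_t^-\ne0$, and (\ref{eq:width}) gives
\[
\frac1\kappa\le\frac{\|Qq_t^-\|}{\|q_t^-\|}\le\frac{C\gamma_t\ell}t\le\frac{Cd\ell}{t^2}.
\]
Hence $t\le C\sqrt{\kappa d\ell}$, which proves (\ref{eq:tau}). \qed

\section{Proof of Theorem~\ref{th:limit}}\label{app:limit}

In this appendix, constants may depend on $Q$ and $w$. Write $m=\lmin$ and $L=\lmax$.
Each $g_t$ is a polynomial in $Q$ applied to $g_0$, so we may assume that all eigenvalues are simple.
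Let $\xi_t$ and $(-1)^tP_t$ be the coordinates of $g_t$ for $m$ and $L$, with $\xi_0,P_0>0$. Up to scale, the state is
\[
z_t=(\sigma_t,u_t,\pi_t,Y_t),\qquad\sigma_t=\log\frac{P_t}{\xi_t},\qquad u_t=\frac{\xi_{t-1}}{\xi_t},\qquad\pi_t=\frac{P_{t-1}}{P_t},
\]
where $Y_t$ lists the remaining coordinates of $g_t$ and $g_{t-1}$, divided by $\xi_t$.
The iteration is $z_{t+1}=\Phi_{\eta_t}(z_t)$. The map $\Phi_\eta(z)$ is smooth in $(z,\eta)$ wherever $1+\eta-\eta u$ and $1+\eta+\eta\pi$ are positive.

The set $Y=0$ is invariant. On it, the factors $a=1-\mu m$ and $b=\mu L-1$ are determined by orthogonality and by $La+mb=L-m$. Marking the next state by a prime, we obtain
\begin{equation}\label{eq:map}
\sigma'=-\sigma+\log\frac{1+\eta-\eta u}{1+\eta+\eta\pi},\qquad
u'=\frac1{a(\sigma')(1+\eta-\eta u)},\qquad
\pi'=\frac1{b(\sigma')(1+\eta+\eta\pi)},
\end{equation}
where $a(\sigma)=(L-m)/(L+me^{2\sigma})$ and $b(\sigma)=e^{2\sigma}a(\sigma)$.

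\paragraph{Step 1: A branch of stable fixed points.}
For $0\le\eta\le\eta_\flat$, put $\psi=\eta/((1+\eta)\rho_*)$. Lemma~\ref{lem:const} gives $\psi\le1/2$ and
\[
a_*(1+\eta)(1-\psi)=b_*(1+\eta)(1+\psi)=\rho_* .
\]
Thus
\[
z_*(\eta)=\Bigl(\frac12\log\frac{1-\psi}{1+\psi},\ \frac1{\rho_*},\ \frac1{\rho_*},\ 0\Bigr)
\]
is a fixed point of $\Phi_\eta$. It is continuous in $\eta$, and its stepsize is $\mu_*(\eta)$.

The stepsize depends on $Y$ only to second order, so the Jacobian at $z_*$ is block diagonal.
The eigenvalues of the $Y$ block are the roots of (\ref{eq:char}) for intermediate $\lambda$, divided by $\rho_*$. They lie in the open unit disc.
For the other block, let $\hat\sigma,\hat u,\hat\pi$ be the variations of $\sigma,\log u,\log\pi$. Then
\[
\hat\sigma'=-\hat\sigma-\frac{\psi\hat u}{1-\psi}-\frac{\psi\hat\pi}{1+\psi},\qquad
\hat u'=2k\hat\sigma'+\frac{\psi\hat u}{1-\psi},\qquad
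\hat\pi'=-2(1-k)\hat\sigma'-\frac{\psi\hat\pi}{1+\psi},
\]
where $k=me^{2\sigma}/(L+me^{2\sigma})\in(0,1/2)$. With $\varsigma=1-2k\in(0,1)$, the characteristic polynomial is a multiple of
\[
p(x)=(x+1)\bigl((1-\psi^2)x^2-\psi^2\bigr)-2\varsigma\psi x^2=:p_3x^3+p_2x^2+p_1x+p_0 .
\]
By Jury's criterion~\cite{J64}, a real cubic with $p_3>0$ has all roots in the open unit disc if $p(1)>0>p(-1)$ and $p_3^2-p_0^2>|p_0p_2-p_1p_3|$. For $\eta>0$ we have
\[
p(1)=2(1-2\psi^2-\varsigma\psi)>0,\qquad p(-1)=-2\varsigma\psi<0,
\]
\[
p_3^2-p_0^2=1-2\psi^2>2\varsigma\psi^3=|p_0p_2-p_1p_3| .
\]
So the Jacobian at $z_*(\eta)$ has spectral radius less than $1$ for $0<\eta\le\eta_\flat$.

\paragraph{Step 2: A common basin for small momentum.}
We show that there is a compact neighborhood $\mathcal N$ of $z_*(0)$ that lies in the basin of $z_*(\eta)$ for all small $\eta>0$.

Use the coordinates $\tilde u=u-1/a(\sigma)$ and $\tilde\pi=\pi-1/b(\sigma)$, and let $F=1/a+1/b$. Then $F'(0)=-2$, and (\ref{eq:map}) becomes
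\[
\sigma'=-\sigma-\eta\bigl(F(\sigma)+\tilde u+\tilde\pi\bigr)+\mathcal O(\eta^2),\qquad\tilde u'=\mathcal O(\eta),\qquad\tilde\pi'=\mathcal O(\eta),
\]
with the errors bounded in $C^1$.
On a fixed ball about $z_*(0)$ where $F'\le-3/2$, this map has Lipschitz constant at most $1-\eta/2$ in the norm $\max\{|\sigma|,4|\tilde u|,4|\tilde\pi|\}$.

In the full space, $Y'$ is obtained from $Y$ by a matrix close to the $Y$ block at $z_*(0)$.
So $Y$ contracts by a fixed factor in a suitable norm, and it perturbs the other coordinates by $\mathcal O(\|Y\|)$ per step.
The sum of these perturbations is of the order of the initial $\|Y\|$.
Hence every orbit that starts in a sufficiently small fixed neighborhood $\mathcal N$ stays in the ball and converges to $z_*(\eta)$.

\paragraph{Step 3: Reaching the basin.}
Let $\eta'\in(0,\bar\eta)$ be small, and let $t'$ be the last time with $\eta_t\le\eta'$. Then $t'\le2\eta'd$. Put
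\[
V_t=\log\frac{\|g_t\|^2}{2P_t\xi_t}\ge0,\qquad W_t=V_t-\eta_t(\pi_t-u_t),\qquad\alpha_t=1/\mu_t .
\]
We have $V_0\le2\log(1/w)$. Consider the times $t\le t'$ up to which $V_t\le2\log(1/w)+1$.
At these times $P_t,\xi_t\ge c\|g_t\|$. By induction, for small $\eta'$, we also have $\|g_{t-1}\|\le C\|g_t\|$.
Indeed, this bound makes $q_t=g_t+\mathcal O(\eta_t)\|g_t\|$, so both extreme coordinates of $q_t$ keep their signs and at least half their size.
Then $\alpha_t\in[m+c,L-c]$, $P_{t+1}>0$ and $\|g_{t+1}\|\ge\xi_{t+1}\ge c\|g_t\|$.

Let $\beta_t$ be given by Lemma~\ref{lem:step} on $[m,L]$.
For $t\ge1$, orthogonality gives $\ip{g_t}{g_{t-1}}=\mathcal O(\eta_t)\|g_t\|^2$. Therefore
\[
V_{t+1}-V_t=\log\frac{(1-\beta_t)\|q_t\|^2/\|g_t\|^2}{(1+\eta_t+\eta_t\pi_t)(1+\eta_t-\eta_tu_t)}\le-\beta_t-\eta_t(\pi_t-u_t)+C\eta_t^2 .
\]
Moreover $\pi_{t+1}-u_{t+1}=J(\alpha_t)+\mathcal O(\eta_t)$, where $J(x)=\frac x{L-x}-\frac x{x-m}$. Hence
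\[
W_{t+1}-W_t\le-\beta_t-\eta_{t+1}J(\alpha_t)+C\eta_{t+1}^2 .
\]
Lemma~\ref{lem:step} gives $\alpha_{t+1}=L+m-\alpha_t+\mathcal O(\beta_t+\eta_{t+1})$, and
\[
J(x)+J(L+m-x)=\frac{(2x-L-m)^2}{(L-x)(x-m)} .
\]
With $\omega_t=2\alpha_t-L-m$ and $\eta_{t+2}-\eta_{t+1}\le1/d$, two consecutive steps give
\[
W_{t+2}-W_t\le-\tfrac12\beta_t-c\eta_{t+1}\omega_t^2+C(\eta_{t+1}^2+1/d).
\]
The intermediate coordinates carry a fraction $\mathcal O(\beta_t)$ of $\|q_t\|^2$, and the two extreme fractions differ by $\mathcal O(|\omega_t|+\beta_t)$.
So $W_t\le C(\beta_t+\omega_t^2+\eta_t)$, and
\[
W_{t+2}\le(1-c\eta_{t+1})W_t+C(\eta_{t+1}^2+1/d).
\]
Starting from $W_0=V_0$ and $W_1\le V_0+C/d$, we obtain $V_t\le V_0+C\eta'$.
For small $\eta'$, the assumed bound on $V_t$ therefore persists until $t'$.

The same recursion gives $V_{t'-1},V_{t'}\le C\eta'+Ce^{-c\eta'^2d}$.
When both numbers are small, $\sigma_{t'}$, $Y_{t'}$ and $\omega_{t'-1}$ are small, so $z_{t'}$ is close to $z_*(0)$.
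Fix $\eta'$ small enough. Then $z_{t'}\in\mathcal N$ for all large $d$.

\paragraph{Step 4: Following the branch.}
By Step 1 and compactness, there are $n_0$ and $\epsilon>0$ such that, for all $\eta\in[\eta',\bar\eta]$,
\[
\|\Phi_\eta^{n_0}(z)-z_*(\eta)\|\le\tfrac12\|z-z_*(\eta)\|\qquad\text{whenever }\|z-z_*(\eta)\|\le\epsilon .
\]
By Step 2 and compactness, a fixed power of $\Phi_{\eta'}$ maps $\mathcal N$ into the ball of radius $\epsilon/2$ about $z_*(\eta')$.
Over a fixed number of steps, $\eta_t$ changes by $\mathcal O(1/d)$.
So for large $d$, the bound $\|z_t-z_*(\eta_t)\|\le\epsilon$ holds a fixed number of steps after $t'$ and is then reproduced every $n_0$ steps.

Once $\eta_t=\bar\eta$, the state converges geometrically to $z_*(\bar\eta)$, uniformly over the initial points that satisfy (\ref{eq:both}).
Hence $\mu_t\to\mu_*(\bar\eta)$ geometrically, and $\xi_t/\rho_*^t=\xi_0\prod_{j=1}^t(\rho_*u_j)^{-1}$ has a finite positive limit.
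So does $\|x_t-x_\star\|/\xi_t=\|Q^{-1}g_t\|/\xi_t$. \qed

\section{Proof of Theorem~\ref{th:narg}}\label{app:narg}

The first-order expansion follows~\cite{LPPZ}, except that we keep the dependence of the stepsize on the iterate. Constants in $\mathcal O(\cdot)$ may depend on $\mathcal A$ and $X_\star$.
By smoothness, for $X\in\mathbb M_r$ near $X_\star$ and small $N\in\mathbb T_X$,
\[
X-X_\star=\mathcal P_{X_\star}(X-X_\star)+\mathcal O(\|X-X_\star\|^2),\qquad
\mathcal P_X=\mathcal P_{X_\star}+\mathcal O(\|X-X_\star\|),
\]
and $\mathcal R_X(N)=X+N+\mathcal O(\|N\|^2)$.
Put $e_t=\mathcal P_{X_\star}(X_t-X_\star)$, $\hat y_t=\mathcal P_{X_\star}(Y_t-X_\star)$ and $D_t=\|e_t\|+\|e_{t-1}\|$. Then
\[
\hat y_t=(1+\eta_t)e_t-\eta_te_{t-1}+\mathcal O(D_t^2),\qquad\grad f(Y_t)=Q\hat y_t+\mathcal O(\|\hat y_t\|^2).
\]
Since $Q$ is positive definite, $\mu_t=1/\Ray(Q\hat y_t)+\mathcal O(\|\hat y_t\|)$ when $\hat y_t\ne0$.

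Let $S(y)=y-Qy/\Ray(Qy)$ and $S(0)=0$. This map is homogeneous of degree one and smooth away from $0$, so it is globally Lipschitz. Hence
\begin{equation}\label{eq:pert}
e_{t+1}=S\bigl((1+\eta_t)e_t-\eta_te_{t-1}\bigr)+\mathcal O(D_t^2).
\end{equation}
Without the error term, this is Algorithm~\ref{alg:nag} for $\frac12\ip e{Qe}$.
Over any fixed number of steps, the two sequences started at $e_0$ therefore differ by $\mathcal O(\|e_0\|^2)$.
Since $\grad f(X_t)=Qe_t+\mathcal O(\|e_t\|^2)$, part (a) follows from Theorem~\ref{th:lazy}.

For (b), define $\xi_t$ and $z_t$ from $Qe_t$ as in Appendix~\ref{app:limit}. Multiple intermediate eigenvalues only repeat the stable blocks of the Jacobian.
Choose a norm and a ball $\mathcal B$ about $z_*(\bar\eta)$ on which $\Phi_{\bar\eta}$ is a contraction and $1/u\le(1+\rho_*)/2$.
By Appendix~\ref{app:limit}, there is a time $t_2$, independent of $e_0$, at which $\eta_{t_2}=\bar\eta$, the unperturbed state lies in the concentric ball of half the radius, and $\xi_{t_2}\asymp\|e_0\|$.
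For small $\delta$, the actual state lies in $\mathcal B$ at that time.

While $z_t\in\mathcal B$ we have $D_t\asymp\xi_t$, so (\ref{eq:pert}) gives $z_{t+1}=\Phi_{\bar\eta}(z_t)+\mathcal O(\xi_t)$.
For small $\delta$, induction shows that $z_t$ stays in $\mathcal B$ and that $\xi_t$ decays geometrically.
Thus $z_t\to z_*(\bar\eta)$ geometrically, and we conclude as at the end of Appendix~\ref{app:limit}. \qed

\section{Proof of Proposition~\ref{prop:cycle}}\label{app:cycle}

We may assume that $\epsilon$ is below a small absolute constant.
Let $z_0,z_1,z_2$ be the vertices of an equilateral triangle with unit sides and center $0$, with indices modulo $3$.
Frame $k$ is the Euclidean coordinate system in which
\[
z_{k+1}=(0,0),\qquad z_k=(1,0),\qquad z_{k+2}=(1/2,-\sqrt3/2).
\]
If $z$ has coordinates $(s_1,s_2)$ in frame $k$, put $l_k(z)=s_2$ and $\varphi_k(z)=\max_{0\le\alpha\le\pi/4}(s_1\cos\alpha+s_2\sin\alpha)$.
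The function $\varphi_k$ is convex, and it equals $\|z-z_{k+1}\|$ in the sector of polar angles $[0,\pi/4]$.

For a small absolute constant $c_1$, let $m=c_1\epsilon$ and define
\[
F(z)=\max_k\ \max\bigl\{l_k(z)+m\|z\|^2,\ \ 8\varphi_k(z)-8-\epsilon+m\|z-z_{k+1}\|^2\bigr\},
\]
\[
f(z)=\min_p\Bigl\{F(p)+\frac{\|z-p\|^2}{2m}\Bigr\}.
\]
Since $F$ is $2m$-strongly convex, its Moreau envelope $f$ is $m$-strongly convex and has a $(1/m)$-Lipschitz gradient. So $L/m\le C/\epsilon^2$.
The minimizer $p=p(z)$ satisfies $\nabla f(z)=(z-p)/m\in\partial F(p)$, and $\|p-z\|\le Cm$ for $\|z\|\le3$.

\paragraph{The search line.}
For $\eta\in[\epsilon,1]$, let $y^k(\eta)=z_k+\eta(z_k-z_{k-1})$. In frame $k$,
\[
y^k=(1+\eta/2,\ \sqrt3\eta/2),\qquad y^{k+1}=(-\eta,0),\qquad y^{k+2}=(1+\eta)(1/2,-\sqrt3/2).
\]
Thus $\varphi_k(y^k)\ge1+\eta/2$, while $\varphi_j(y^k)\le1$ for $j\ne k$ and $l_j(y^k)\le\eta$ for all $j$.
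At $y^k$, the piece of $F$ that contains $\varphi_k$ is therefore at least $3\eta$, and all other pieces are at most $\eta+Cm$.
So there is an absolute constant $c_0\in(0,1/4)$ such that, within distance $2c_0\eta$ of $y^k(\eta)$, $F$ is a smooth increasing function of $\|z-z_{k+1}\|$.

Suppose that $\|y-y^k(\eta)\|\le c_0\eta$. Then $p(y)$ lies in that region, so $\nabla f(y)$ is a positive multiple of $y-z_{k+1}$.
The search line from $y$ passes through $z_{k+1}$. In frame $k$ its direction is $u=(\cos\alpha,\sin\alpha)$, with $c\epsilon\le\alpha\le\pi/4$.

\paragraph{The minimizer on the line.}
All the $\varphi_j$ are at most $1$ at the vertices. Hence $F=\max\{l_k,l_{k+1}\}+m\|z\|^2$ within distance $c\epsilon$ of $z_{k+1}$. We have
\[
\ip{\nabla l_k}u=\sin\alpha\ge c\epsilon,\qquad\ip{\nabla l_{k+1}}u=-\cos(\alpha-\pi/6)\le-\sqrt3/2 .
\]
Take a large absolute constant $C_1$, and then take $c_1$ small.
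At the two points $p(z_{k+1}\pm C_1mu)$, only $l_k$ is active for the plus sign and only $l_{k+1}$ for the minus sign.
So $\ip{\nabla f}u$ is positive at $z_{k+1}+C_1mu$ and negative at $z_{k+1}-C_1mu$.
The exact line search from $y$ therefore ends within $C_1m$ of $z_{k+1}$.

\paragraph{The orbit.}
Let $\|x_0-y^0(\epsilon)\|<c_0\epsilon$. Then $\|x_0-z_0\|\le2\epsilon$, and $\|x_1-z_1\|\le C_1m$ because $y_0=x_0$.
If $\|x_{t-1}-z_{t-1}\|\le2\epsilon$ and $\|x_t-z_t\|\le C_1m$, then
\[
\|y_t-y^t(\eta_t)\|\le2C_1m+2\epsilon\eta_t\le c_0\eta_t,
\]
and so $\|x_{t+1}-z_{t+1}\|\le C_1m\le2\epsilon$.
By induction, $x_t$ stays within $2\epsilon$ of $z_t$ for all $t$ and does not converge. \qed

\end{document}
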